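# Cancellation and Amortization for Non-Blocking Quantitative Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing two specifications with a common context does not increase their refinement distance. We determine how far it can decrease it, for finite non-blocking acceptance automata with bounded interval weights, composition by addition of weights, and the discounting distance. Three quantities coincide: the infimum of the distance over all non-blocking contexts, the limiting distance per copy between many parallel copies, and the distance induced by a modal logic which is additive under composition. The logic determines the distance between arbitrarily large compositions from a finite library up to an additive constant. For rational data, the common value is computable to any precision. Whether it is zero is decidable for implementations, but undecidable for specifications. It is also undecidable whether some context, or some number of copies, makes a refinement hold exactly.

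## 1 Introduction

A quantitative specification theory measures how far one specification is from refining another. Fahrenberg, Křetínský, Legay and Traonouez [1] give such a theory for non-deterministic specifications with structured labels. When composition adds weights and deviations are discounted, their modal refinement distance satisfies

$$d_m(\mathcal A_1\|\mathcal A_2,\ \mathcal B_1\|\mathcal B_2)\le d_m(\mathcal A_1,\mathcal B_1)+d_m(\mathcal A_2,\mathcal B_2).\tag{1}$$

This bound can be far from the truth. Consider three machines, each with one state and one action. In every step, $\mathcal I$ consumes 0, 1 or 2 units of energy, $\mathcal J$ consumes 0 or 2, and $\mathcal C$ consumes 0 or 1. With discounting factor $\lambda$, we have $d_m(\mathcal I,\mathcal J)=1/(1-\lambda)$. The example raises two questions.

*Contexts.* Both $\mathcal I\|\mathcal C$ and $\mathcal J\|\mathcal C$ consume 0, 1, 2 or 3 units, so their distance is zero. The context blocks nothing, yet it hides the difference completely. Which part of a refinement distance survives in every context?

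*Large compositions.* For $n$ parallel copies, (1) gives the bound $n/(1-\lambda)$. The actual distance stays at $1/(1-\lambda)$, because $\mathcal J^n$ offers all even values from $0$ to $2n$. At what rate does the distance grow in general, and can the rate be read off the components?

*Our contribution.* We show that both questions have the same answer, provided the specifications are *non-blocking*, that is, they never refuse an action. We introduce a real-valued modal logic whose formulae satisfy $\phi(\mathcal A\|\mathcal B)=\phi(\mathcal A)+\phi(\mathcal B)$ and prove that

$$\inf_{\mathcal C}d_m(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)=\lim_{n\to\infty}\tfrac1n d_m(\mathcal A^n,\mathcal B^n)=\sup_\phi\big(\phi(\mathcal A)-\phi(\mathcal B)\big).$$

For compositions from a finite library, the error of (1) can grow linearly with the number of components, whereas the error of the logical expression is bounded (Theorem 1). For implementations, the contexts can be taken to be implementations too (Theorem 2). We then settle the decidability of the corresponding Boolean questions stated in the abstract (Theorems 3 and 4). Example 2 shows that the first equality fails without the non-blocking assumption.

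*Further related work.* Upper bounds such as (1) appear in [1,2,3], and for probabilistic processes in [4]. We know of no earlier converse for these refinement distances.

For single sets of vectors, the corresponding facts are classical: Rådström's cancellation law [5], the description of convex sets by support functions, and the Shapley–Folkman lemma [6]. Our results lift these to recursive behavior with alternating choices. Links between catalysts, many copies and monotone homomorphisms are known abstractly from work of Strassen [7] and Fritz [8]. That theory does not supply the explicit logic, the bounded error, or contexts which are implementations. The context built from many copies in Section 6 is a construction of Duan et al. [9].

Large compositions behave like distributions over states. Our decision procedure for implementations adapts the one of Hermanns, Krčál and Křetínský for bisimulation on distributions [10], and our logic resembles Mio's logics for convex sets of distributions [11]. Populations of automata are studied with a synchronization objective in [12]. Placing machine configurations on a parabola, so that convex combinations do no harm, is an idea also used by Monniaux [13].

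## 2 Labels and Specifications

We recall what we need from [1].

### 2.1 Labels

Let $U$ be a finite non-empty set of actions and fix $0<\lambda<1$. A label is a pair $(u,I)$ of an action and a compact real interval. Two labels synchronize if they have the same action, and then their intervals are added. The distance between intervals is

$$d([l_1,r_1],[l_2,r_2])=\max(r_1-r_2,\ l_2-l_1,\ 0).$$

### 2.2 Acceptance automata

An acceptance automaton $\mathcal A=(S,S^0,\mathrm{Tran})$ has finite sets $S\supseteq S^0$ of states and initial states. Each $\mathrm{Tran}(s)$ is a finite set of *choices*, and each choice $M$ is a finite set of transitions $(u,I,t)$ with $t\in S$. We write $M^u$ for the transitions in $M$ with action $u$.

**Definition 1.** $\mathcal A$ is *non-blocking* if $S^0$, all $\mathrm{Tran}(s)$, and all $M^u$ for choices $M$ and $u\in U$ are non-empty.

From now on, *specification* means non-blocking acceptance automaton. An *implementation* is a specification with one initial state, one choice per state, and only one-point intervals.

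The composition $\mathcal A_1\|\mathcal A_2$ has states $S_1\times S_2$ and initial states $S_1^0\times S_2^0$. The choices of $(s_1,s_2)$ are the sets

$$M_1\|M_2=\{(u,I_1+I_2,(t_1,t_2))\mid (u,I_1,t_1)\in M_1,\ (u,I_2,t_2)\in M_2\}$$

with $M_i\in\mathrm{Tran}_i(s_i)$. Composition is associative and commutative up to isomorphism. Its unit $\mathbf 1$ is the one-state implementation with a loop of weight $0$ for each action.

We write $\mathcal A^n$ for the composition of $n$ copies of $\mathcal A$. The disjunction $\mathcal A\lor\mathcal B$ is the disjoint union. For $c>0$, we obtain $c\mathcal A$ by multiplying all intervals by $c$.

### 2.3 Refinement distance

Given $\rho:S_1\times S_2\to\mathbb R$ and transitions $\tau_i=(u,I_i,t_i)$, put $\rho(\tau_1,\tau_2)=d(I_1,I_2)+\lambda\rho(t_1,t_2)$. Define

$$H_\rho(M_1,M_2)=\max_{u\in U}\max\Big\{\max_{\tau_1\in M_1^u}\min_{\tau_2\in M_2^u}\rho(\tau_1,\tau_2),\ \max_{\tau_2\in M_2^u}\min_{\tau_1\in M_1^u}\rho(\tau_1,\tau_2)\Big\},$$

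$$\Phi\rho(s_1,s_2)=\max_{M_1\in\mathrm{Tran}_1(s_1)}\ \min_{M_2\in\mathrm{Tran}_2(s_2)}H_\rho(M_1,M_2).$$

The operator $\Phi$ is monotone, and $\Phi(\rho+c)=\Phi\rho+\lambda c$ for constants $c$. Hence it is a contraction. Its fixed point is the *modal refinement distance* $d_m$, and by iteration,

$$\Phi\rho\le\rho+c\quad\text{implies}\quad d_m\le\rho+\frac c{1-\lambda}.\tag{2}$$

For specifications, $d_m(\mathcal A_1,\mathcal A_2)=\max_{s_1\in S_1^0}\min_{s_2\in S_2^0}d_m(s_1,s_2)$.

We use three properties from [1, Sect. 5]: $d_m$ is a hemimetric, it satisfies (1), and modal refinement $\mathcal A\le_m\mathcal B$ holds iff $d_m(\mathcal A,\mathcal B)=0$. Clearly also $d_m(c\mathcal A,c\mathcal B)=c\,d_m(\mathcal A,\mathcal B)$.

## 3 Additive Modal Logic

Conjunction and disjunction of formulae, read as minimum and maximum, do not preserve additivity. We therefore use convex combination as the only connective.

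**Definition 2.** *State, choice* and *transition formulae* are generated by

$$\phi::=0\mid\mathsf E\psi\mid\phi\oplus_c\phi,\qquad\psi::=\langle u\rangle\chi\mid[u]\chi\mid\psi\oplus_c\psi,\qquad\chi::=(p,q,\phi),$$

where $u\in U$, $c\in[0,1]$, $p,q\ge0$ and $p+q\le1$. The formula $0$ has value zero, and $\oplus_c$ is convex combination with coefficients $c$ and $1-c$. The other values are

$$\mathsf E\psi(s)=\max_{M\in\mathrm{Tran}(s)}\psi(M),\qquad\langle u\rangle\chi(M)=\max_{\tau\in M^u}\chi(\tau),\qquad[u]\chi(M)=\min_{\tau\in M^u}\chi(\tau),$$

$$(p,q,\phi)(u,[l,r],t)=pr-ql+\lambda\phi(t).$$

For a specification, $\phi(\mathcal A)=\max_{s\in S^0}\phi(s)$.

As functions, the formulae of each of the three sorts form a convex set.

**Definition 3.** The *amortized distance* is $\delta(\mathcal A,\mathcal B)=\sup_\phi(\phi(\mathcal A)-\phi(\mathcal B))$. For states, $\delta(s,t)=\sup_\phi(\phi(s)-\phi(t))$.

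In a transition formula, $(p,q)$ and $\phi$ can be chosen independently. Hence for transitions $\tau_i=(u,I_i,t_i)$,

$$\sup_\chi\big(\chi(\tau_1)-\chi(\tau_2)\big)=d(I_1,I_2)+\lambda\delta(t_1,t_2)=\delta(\tau_1,\tau_2).\tag{3}$$

**Lemma 1.** *The following hold for non-blocking specifications.*

1. *Formulae of all sorts are additive under composition. In particular, $\phi(\mathcal A\|\mathcal B)=\phi(\mathcal A)+\phi(\mathcal B)$.*
2. *If all intervals of $\mathcal A$ lie in $[-W,W]$, then all formula values on $\mathcal A$ lie in $[-V,V]$, where $V=W/(1-\lambda)$.*
3. *$0\le\delta\le d_m$.*

*Proof.* All three claims are shown by structural induction. For the first, $pr-ql$ is additive in the interval $[l,r]$. Every maximum or minimum in a composition ranges over a product of two non-empty sets, so it splits over a sum. The second claim follows from $W+\lambda V=V$.

For the third, the formula $0$ gives $\delta\ge0$. We show simultaneously that

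$$\phi(s_1)-\phi(s_2)\le d_m(s_1,s_2),\quad\psi(M_1)-\psi(M_2)\le H_{d_m}(M_1,M_2),\quad\chi(\tau_1)-\chi(\tau_2)\le d_m(\tau_1,\tau_2).$$

The cases of $0$, convex combinations and transition formulae are immediate. For $\mathsf E$ and $\langle u\rangle$, take a maximizer on the left and its best match on the right. For $[u]$, take a minimizer on the right and its best match on the left. Initial states are treated like $\mathsf E$. ∎

## 4 Large Compositions

A *library* is a finite set of specifications with disjoint state sets. Its *size* is the sum, over its members, of $|S^0|+\sum_s\sum_{M\in\mathrm{Tran}(s)}(1+|M|)$.

The following lemma of Shapley–Folkman type lets us answer all formulae with a single move.

**Lemma 2.** *Let $O_1,\dots,O_n$ be finite non-empty sets such that the distinct ones among them have total size at most $m$. Let $\mathcal F$ be a non-empty convex set of pairs $(c,f)$, with $c\in\mathbb R$ and $f:\bigcup_jO_j\to[-V,V]$, each satisfying $c\le\sum_j\max_{O_j}f$. Then there are $o_j\in O_j$ such that*

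$$c\le\sum_jf(o_j)+mV\quad\text{for all }(c,f)\in\mathcal F.$$

*Proof.* Let $O=\prod_jO_j$. The vectors $(c-\sum_jf(o_j))_{o\in O}$, for $(c,f)\in\mathcal F$, form a convex subset of $\mathbb R^O$ which misses the open positive orthant. A separating hyperplane gives a probability distribution $\mu$ on $O$ such that $c\le\mathbb E_\mu\sum_jf(o_j)$ for all $(c,f)\in\mathcal F$.

For each distinct set $P$ among the $O_j$ and each $a\in P$, let $y_{P,a}$ be the expected number of indices $j$ with $O_j=P$ and $o_j=a$. The expectation above equals $\sum_{P,a}y_{P,a}f(a)$, and $\sum_ay_{P,a}$ is the number of occurrences of $P$.

Round each $y_{P,a}$ up or down so that these integer sums are preserved, and choose the $o_j$ with the rounded multiplicities. This changes $\sum_{P,a}y_{P,a}f(a)$ by at most $mV$. ∎

**Theorem 1.** *Consider a library of non-blocking specifications, of size $m$ and with intervals in $[-W,W]$. Let $K=3mW/(1-\lambda)^2$. If $\mathcal X$ and $\mathcal Y$ are compositions of any numbers of members, with repetitions allowed, then*

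$$\delta(\mathcal X,\mathcal Y)\le d_m(\mathcal X,\mathcal Y)\le\delta(\mathcal X,\mathcal Y)+K.$$

*Proof.* The first inequality is part of Lemma 1. For the second, we first show that $\Phi\delta\le\delta+2mV$, with $V=W/(1-\lambda)$.

Let $x$ and $y=(y_1,\dots,y_n)$ be states of $\mathcal X$ and $\mathcal Y$, and let $M=M_1\|\cdots\|M_k$ be a choice of $x$. For every $\psi$,

$$\psi(M)-\delta(x,y)\le\mathsf E\psi(x)-\delta(x,y)\le\mathsf E\psi(y)=\sum_j\max_{\mathrm{Tran}(y_j)}\psi.$$

Put $\beta=\delta(x,y)+mV$. By Lemma 2, there is a choice $N=N_1\|\cdots\|N_n$ of $y$ such that $\psi(M)-\psi(N)\le\beta$ for all $\psi$.

Let $\tau\in M^u$. For every $\chi$,

$$\chi(\tau)-\beta\le\langle u\rangle\chi(M)-\beta\le\langle u\rangle\chi(N)=\sum_j\max_{N_j^u}\chi.$$

Lemma 2 and (3) give $\tau'\in N^u$ with $\delta(\tau,\tau')\le\beta+mV$.

Conversely, let $\tau'\in N^u$. For every $\chi$,

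$$-\chi(\tau')-\beta\le-[u]\chi(N)-\beta\le-[u]\chi(M)=\sum_i\max_{M_i^u}(-\chi).$$

Now Lemma 2 applies to the components of $\mathcal X$ and gives $\tau\in M^u$ with $\delta(\tau,\tau')\le\beta+mV$.

Thus $H_\delta(M,N)\le\delta(x,y)+2mV$, as required. By (2), $d_m\le\delta+2mV/(1-\lambda)$ on states.

Finally, let $x$ be initial. For every $\phi$, we have $\phi(x)-\delta(\mathcal X,\mathcal Y)\le\phi(\mathcal Y)=\sum_j\max_{S_j^0}\phi$. Lemma 2 gives an initial state $y$ with $\delta(x,y)\le\delta(\mathcal X,\mathcal Y)+mV$. The claim follows, as $mV+2mV/(1-\lambda)\le K$. ∎

By additivity, each formula in $\delta(\mathcal X,\mathcal Y)$ can be evaluated on the components separately. In particular, $\delta(\mathcal A^n,\mathcal B^n)=n\,\delta(\mathcal A,\mathcal B)$. Since $d_m$ can be approximated by iterating $\Phi$, we obtain:

**Corollary 1 (Amortization).** *For non-blocking $\mathcal A,\mathcal B$, all $n\ge1$, and $K$ the constant of the library $\{\mathcal A,\mathcal B\}$,*

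$$n\,\delta(\mathcal A,\mathcal B)\le d_m(\mathcal A^n,\mathcal B^n)\le n\,\delta(\mathcal A,\mathcal B)+K.$$

*If $\lambda$ and all endpoints are rational, then $\delta(\mathcal A,\mathcal B)$ is computable to any precision.* ∎

**Example 1.** Let $U=\{u\}$. Both $\mathcal A$ and $\mathcal B$ take a step of weight $0$, then a step of weight $0$ or $2$, and then behave like $\mathbf 1$. All choices are singletons. $\mathcal A$ selects the second weight in its second state, whereas $\mathcal B$ must commit to it in its first.

If $k$ copies of $\mathcal B$ commit to weight $2$, the resulting distance is $\lambda\max(2k,2n-2k)$. Hence $d_m(\mathcal A^n,\mathcal B^n)=2\lambda\lceil n/2\rceil$, so that $d_m(\mathcal A,\mathcal B)=2\lambda$ and $\delta(\mathcal A,\mathcal B)=\lambda$. An optimal formula is $\mathsf E\langle u\rangle(0,0,\phi')$, where

$$\phi'=\mathsf E\langle u\rangle(1,0,0)\oplus_{1/2}\mathsf E\langle u\rangle(0,1,0).$$

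Thus $\delta$ can separate specifications with the same traces, and the error term in Corollary 1 need not tend to zero. ∎

## 5 Contexts

The specification $\mathcal A_{(n)}=(\frac1n\mathcal A)^n$ splits $\mathcal A$ into $n$ independent small copies. We show that a suitable context almost conceals this splitting. Write $\bar d(\mathcal A,\mathcal B)=\max(d_m(\mathcal A,\mathcal B),d_m(\mathcal B,\mathcal A))$.

**Lemma 3.** *For non-blocking $\mathcal A$, $n\ge1$ and $\varepsilon>0$, there is a non-blocking $\mathcal C$ with $\bar d(\mathcal A\|\mathcal C,\mathcal A_{(n)}\|\mathcal C)\le\varepsilon$. If $\mathcal A$ is an implementation, then so is $\mathcal C$.*

*Proof.* For every choice $M$ of $\mathcal A$, add an unreachable state $s_M$ with $\mathrm{Tran}(s_M)=\{M\}$. Let $b$ bound $|S^0|$, all $|\mathrm{Tran}(s)|$ and all $|M|$, and let $W,V$ be as in Lemma 1. Call a factor $\mathcal A$ a *large copy* and a factor $\frac1n\mathcal A$ a *small copy*.

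We compare a left system, made of one large and some small copies, with a right system in which $n$ small copies replace the large one. Suppose that each copy holds an *object* of $\mathcal A$ and must select one of its at most $b$ *options*. There are three cases:

- the object is $S^0$, and the options are the initial states;
- the object is a state, and the options are its choices;
- the object is a choice, and the options are its $u$-transitions, for a fixed $u$.

The *profile* of a side is the multiset of its objects, or of its selected options, with the large copy counted $n$ times. We use the following matching principle.

(∗) *Suppose that the object profiles agree, and that the object of the large copy is also held by at least $nb$ small copies on the left. Then every selection on either side is matched by a selection on the other side with the same profile.*

From left to right, let $n$ small copies imitate the large one. From right to left, at least $n$ of the copies holding the large copy's object select the same option. The large copy selects this option, and the small copies on the left imitate the remaining copies on the right. This proves (∗).

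The context will supply fresh small copies in every step. Let $\mathcal Z$ be the composition of $nb$ small copies started in $s$, for each state $s$ of $\mathcal A$, including the $s_M$. Define

$$\mathcal R_0=\mathbf 1,\qquad\mathcal R_{k+1}=\mathcal Z\,\|\,\mathsf{wait}.\mathcal R_k.$$

Here $\mathsf{wait}.\mathcal R_k$ has a new initial state with a single choice, in which every action leads with weight $0$ to the unique initial state of $\mathcal R_k$.

Write $s$ for a large copy started in $s$, and $s_{(n)}$ for $n$ small copies started in $s$. We claim that for all $s$ and $k$,

$$\bar d(s\|\mathcal R_k,\ s_{(n)}\|\mathcal R_k)\le2V\lambda^k.\tag{4}$$

For $k=0$ this holds because all intervals on both sides lie in $[-W,W]$.

For the inductive step, apply (∗) to $s\|\mathcal Z$ and $s_{(n)}\|\mathcal Z$; the factor $\mathsf{wait}.\mathcal R_k$ has nothing to select. As $\mathcal Z$ has $nb$ copies in $s$, choices can be matched in both directions. If the large copy has selected $M$, then so have the $nb$ copies in $s_M$. Hence (∗) applies again, and the $u$-transitions of matched choices can be matched in both directions.

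Matched transitions carry the same interval, since $n$ copies of $\frac1nI$ sum to $I$. Up to the order of factors, their targets are $t\|\mathcal Z'\|\mathcal R_k$ and $t_{(n)}\|\mathcal Z'\|\mathcal R_k$ for some $t$ and $\mathcal Z'$. By (1) and the inductive hypothesis, these have $\bar d$-distance at most $2V\lambda^k$. This proves (4).

Now choose $k$ with $2V\lambda^k\le\varepsilon$ and let $\mathcal C=(\frac1n\mathcal A)^{nb}\|\mathcal R_k$. By (∗), the initial states of $\mathcal A\|\mathcal C$ and $\mathcal A_{(n)}\|\mathcal C$ can be matched in both directions by pairs of the form $s\|\mathcal Z'\|\mathcal R_k$ and $s_{(n)}\|\mathcal Z'\|\mathcal R_k$. So (4) and (1) give the bound. All constructions used preserve implementations. ∎

**Theorem 2.** *For non-blocking $\mathcal A,\mathcal B$, and with $\mathcal C$ ranging over non-blocking specifications,*

$$\inf_{\mathcal C}d_m(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)=\delta(\mathcal A,\mathcal B).$$

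*If $\mathcal A$ and $\mathcal B$ are implementations, the infimum may be restricted to implementations.*

*Proof.* By Lemma 1, $\delta(\mathcal A,\mathcal B)=\delta(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)\le d_m(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)$ for every $\mathcal C$.

For the other direction, let $\varepsilon>0$. By Corollary 1, there is $n$ with

$$d_m(\mathcal A_{(n)},\mathcal B_{(n)})=\tfrac1nd_m(\mathcal A^n,\mathcal B^n)\le\delta(\mathcal A,\mathcal B)+\varepsilon.$$

Let $\mathcal C$ be the composition of the contexts which Lemma 3 provides for $\mathcal A$ and for $\mathcal B$. Apply (1) and the triangle inequality along the sequence $\mathcal A\|\mathcal C$, $\mathcal A_{(n)}\|\mathcal C$, $\mathcal B_{(n)}\|\mathcal C$, $\mathcal B\|\mathcal C$. This gives $d_m(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)\le\delta(\mathcal A,\mathcal B)+3\varepsilon$. ∎

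**Corollary 2 (Cancellation).** *On non-blocking specifications, $\delta$ is the greatest hemimetric $\rho\le d_m$ such that $\rho(\mathcal A\|\mathcal C,\mathcal B\|\mathcal C)=\rho(\mathcal A,\mathcal B)$ for all $\mathcal A,\mathcal B,\mathcal C$.* ∎

**Example 2.** If blocking is allowed, contexts and copies give different answers. Take $\mathcal I=a.b+a.c+a$ and $\mathcal J=a.b+a.c$, with all weights zero. As $b\|c$ is deadlocked, $d_m(\mathcal I^n,\mathcal J^n)=0$ for all $n\ge2$. But $d_m(\mathcal I\|\mathcal C,\mathcal J\|\mathcal C)=\infty$ for every non-blocking $\mathcal C$, because only the left side can deadlock after $a$. Admitting blocking contexts would trivialize the question, since a deadlocked context hides everything. ∎

## 6 Decision Problems

Our results suggest three Boolean relaxations of $\mathcal A\le_m\mathcal B$:

- **(a)** $\mathcal A^n\le_m\mathcal B^n$ for some $n\ge1$;
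- **(b)** $\mathcal A\|\mathcal C\le_m\mathcal B\|\mathcal C$ for some non-blocking $\mathcal C$;
- **(c)** $\delta(\mathcal A,\mathcal B)=0$.

Property (a) implies (b). Indeed, for $\mathcal C=\bigvee_{k=0}^{n-1}\mathcal A^k\|\mathcal B^{n-1-k}$, the two sides of (b) have the same disjuncts, except for $\mathcal A^n$ on the left and $\mathcal B^n$ on the right. By Theorem 2, (b) implies (c). The example in the introduction satisfies (b), but not (a).

**Theorem 3.** *Property (c) is decidable for non-blocking implementations with rational weights.*

*Proof.* Let $Q$ be the disjoint union of the two state sets, and $i,j$ the initial states. For $c\in\mathbb R$ and $f\in\mathbb R^Q$, define $G_u(c,f)\in\mathbb R^Q$ by

$$G_u(c,f)(s)=\max\{cw+f(t)\mid(u,[w,w],t)\text{ is a transition of }s\}.$$

Let $L_0=\{0\}$, and let $L_{k+1}$ be the linear span of $L_k$ and all $G_u(\mathbb R\times L_k)$. This chain becomes constant, equal to some $L$, after at most $|Q|$ steps.

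Let $\mathcal V\subseteq\mathbb R^Q$ be the set of value vectors of state formulae. We show that $\mathcal V$ spans $L$. On implementations, $\mathsf E$ commutes with convex combinations. The formulae $\mathsf E\langle u\rangle(p,q,\phi)$ and $\mathsf E[u](p,q,\phi)$ have the vectors $G_u(p-q,\lambda\phi)$ and $-G_u(q-p,-\lambda\phi)$. By induction, $\mathcal V\subseteq L$ and $\mathcal V=-\mathcal V$.

As $\mathcal V$ is also convex, every $f$ in its span has $\eta f\in\mathcal V$ for all small $\eta>0$. For small $\eta$, it follows that $\eta\lambda\,G_u(c,f)=G_u(\eta\lambda c,\lambda\eta f)\in\mathcal V$. So the span of $\mathcal V$ is closed under the $G_u$ and equals $L$. Hence (c) holds iff $f(i)=f(j)$ for all $f\in L$.

It remains to compute $L_{k+1}$ from a rational basis of $L_k$. Fix $u$ and one $u$-transition for each state. The pairs $(c,f)\in\mathbb R\times L_k$ for which these transitions attain the maxima form a rational polyhedral cone, on which $G_u$ is linear. Finitely many such cones cover $\mathbb R\times L_k$. The images of their generators, for all $u$, together with $L_k$ span $L_{k+1}$. ∎

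For specifications, all three properties are undecidable, already when $\mathcal A$ is the unit. The reduction is given in the appendix.

**Theorem 4.** *Let $\mathcal A=\mathbf 1$, and let $\mathcal B$ range over non-blocking specifications with integer one-point intervals, the action set being part of the input. No decidable set contains all $\mathcal B$ satisfying (a) and only $\mathcal B$ satisfying (c). In particular, each of (a), (b) and (c) is undecidable.*

**Corollary 3.** *For rational $\lambda$, the infimum in Theorem 2 is not always attained.*

*Proof.* On the instances of Theorem 4, the failure of (c) is semi-decidable by Corollary 1. Property (b) is semi-decidable too: enumerate the finite shapes of $\mathcal C$, and decide in the first-order theory of the reals whether suitable endpoints exist. If the infimum were always attained, (b) and (c) would coincide and hence be decidable. ∎

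## 7 Conclusion

For non-blocking specifications with additive weights and the discounting distance, one hemimetric describes both the difference that no context can hide and the difference that accumulates over many copies. It has a logical characterization and can be approximated effectively, although its kernel is undecidable.

Our proofs use discounting to bound the accumulated rounding errors and to keep contexts finite. We leave open what happens for the point-wise and limit-average distances, and how to describe the two quantities for blocking specifications, where they differ. We also leave open whether (a) and (b) are decidable for implementations.

## Appendix: Proof of Theorem 4

**Machines.** A two-counter machine has finitely many locations and instructions $e=(\ell,\mathit{op},\ell')$. The operation is $\mathsf{inc}_i$, $\mathsf{dec}_i$, $\mathsf{zero}_i$ or $\mathsf{nop}$, with $i\in\{1,2\}$. Here $\mathsf{dec}_i$ is enabled iff counter $i$ is positive, and $\mathsf{zero}_i$ iff it is zero.

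The rejecting location has no instruction, and the accepting location has only a $\mathsf{nop}$ loop. Every other location has either one increment or one pair $\mathsf{dec}_i,\mathsf{zero}_i$. The run starts in $\ell_0$ with both counters zero.

These machines simulate Turing machines [14], so no decidable set contains all accepting machines and no rejecting one. It therefore suffices to construct $\mathcal B$ such that acceptance implies (a), and (c) excludes rejection.

Encode counter values by

$$\gamma(a_1,a_2)=(1,\,2^{-a_1},\,4^{-a_1},\,2^{-a_2},\,4^{-a_2}),$$

and name the coordinates $z,g_1,h_1,g_2,h_2$. Let $D_e$ be the diagonal matrix which undoes $e$. It multiplies $(g_i,h_i)$ by $(2,4)$ for $\mathsf{inc}_i$ and by $(\frac12,\frac14)$ for $\mathsf{dec}_i$. All its other diagonal entries are $1$.

**The specification.** $\mathcal B$ has three kinds of states:

- *run states:* the initial state $\iota$, a pool state, and a state $(e,k)$ for each instruction $e$ and coordinate $k$;
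- *audit states:* $z,g,h,r$ and a second pool state;
- a *sink*, which behaves like $\mathbf 1$.

A run or audit state $s$ has one choice $M_{s,s'}$ for each *destination* $s'\ne\iota$ of the same kind. Every choice contains exactly one transition per action.

For a state of $\mathcal B^n$, let $x_s$ count the copies in $s$. For a choice of that state, let $x'_{s'}$ count the copies with destination $s'$. Write $x_e,x'_e\in\mathbb R^5$ for the entries belonging to $e$. On run states we want to enforce

$$[\ell=\ell_0]\,\tfrac15x_\iota\,\gamma(0,0)+\sum_{e\text{ into }\ell}x_e=\sum_{e\text{ from }\ell}D_ex'_e\quad\text{for every location }\ell,\tag{5}$$

$$x'_{e,g_i}=x'_{e,z}\quad\text{for every }\mathsf{zero}_i\text{ instruction }e,\tag{6}$$

where $[\ell=\ell_0]$ is $1$ if $\ell=\ell_0$ and $0$ otherwise. On audit states we want

$$x'_z=x_z-x'_r,\qquad x'_g=2(x_g-x'_r),\qquad x'_h=4(x_h-x'_r).\tag{7}$$

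The actions are as follows.

- Each scalar equation in (5)–(7) has its own action. Write the equation as $\sum_s\alpha_sx_s+\sum_{s'}\beta_{s'}x'_{s'}=0$ with integer coefficients. On this action, $M_{s,s'}$ leads to the sink with weight $\alpha_s+\beta_{s'}$. The total weight in $\mathcal B^n$ is thus the left-hand side of the equation.
- On $\mathsf{next}$, the choice $M_{s,s'}$ leads to $s'$ with weight $0$.
- The action $\mathsf{audit}_{e,i}$ has weight $0$. For run states, $M_{s,s'}$ leads to $z$, $g$ or $h$ if $s'$ is $(e,z)$, $(e,g_i)$ or $(e,h_i)$, respectively, and to the audit pool otherwise. For audit states it leads to the sink.

In every reachable state of $\mathcal B^n$, all copies are in states of the same kind.

**Acceptance implies (a).** On an accepting run the counters are bounded by some integer $c$. Put $\kappa=4^c$ and $n=5\kappa$. Consider the states of $\mathcal B^n$ of the following forms:

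- all copies are in $\iota$, or all are in the sink;
- $x_e=\kappa\gamma(a_1,a_2)$ and all other copies are in the run pool, where at some point the run executes $e$ and obtains the counter values $(a_1,a_2)$;
- all copies are in audit states, and $(x_z,x_g,x_h)$ is $(0,0,0)$ or $\kappa(1,2^{-a},4^{-a})$ for an integer $0\le a\le c$.

Each such state has a choice which satisfies all equations and whose transitions all lead to states of these forms. In run states, execute the next instruction of the machine. In audit states, take $x'_r=\kappa$ if $a=0$, and $x'_r=0$ in all other cases. The required counts are non-negative integers with sum at most $n$, and the remaining copies go to the pool.

All transitions of these choices have weight $0$. Hence $\mathbf 1^n\le_m\mathcal B^n$.

**Property (c) excludes rejection.** Call a probability distribution $x$ on the states of $\mathcal B$ *good* if, for infinitely many $n$, there are reachable states $y_n$ of $\mathcal B^n$ whose counts divided by $n$ tend to $x$, and for which $d_m(\mathbf 1,y_n)/n\to0$. By (c) and Corollary 1, the point mass at $\iota$ is good.

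Let $x$ be a good distribution on run or audit states, and take an optimal choice at each $y_n$. For each action, its unique transition has a weight $w_n$ and a target $y'_n$ with

$$|w_n|+\lambda d_m(\mathbf 1,y'_n)\le d_m(\mathbf 1,y_n)=o(n).$$

Pass to a subsequence on which the normalized destination counts converge to some $x'$. Then $x,x'$ satisfy (5)–(7) exactly, and the successor distribution under every action is good. In particular, $x'$ is good.

Suppose first that $x$ is a good distribution on audit states. Repeating this step gives an infinite sequence of distributions related by (7). Let $r_0,r_1,\dots\ge0$ be the successive values of $x'_r$. Since all entries lie in $[0,1]$, unfolding (7) gives

$$x_z\ge\sum_jr_j,\qquad x_g=\sum_jr_j2^{-j},\qquad x_h=\sum_jr_j4^{-j}.$$

Consequently,

$$x_g\le x_z\qquad\text{and}\qquad x_zt^2-2x_gt+x_h\ge\sum_jr_j(t-2^{-j})^2\ge0\quad\text{for all }t\in\mathbb R.\tag{8}$$

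We now show by induction that for every configuration $(\ell,a_1,a_2)$ of the run, there is a good distribution $x$ on run states for which the left side of (5) is $\frac15\gamma(a_1,a_2)$ at $\ell$ and zero at all other locations. For the initial configuration, take the point mass at $\iota$.

Given such an $x$, take $x'$ as above and put $v_e=D_ex'_e$. By (5) and non-negativity, $v_e=0$ unless $e$ starts in $\ell$, and $\sum_ev_e=\frac15\gamma(a_1,a_2)$. In particular, $\ell$ has an instruction and is not rejecting.

For $v\in\mathbb R^5$, let $P_{v,i}(t)=v_zt^2-2v_{g_i}t+v_{h_i}$. The successor under $\mathsf{audit}_{e,i}$ is good, so $P_{x'_e,i}\ge0$ by (8). The matrix $D_e$ multiplies $(g_i,h_i)$ by $(\sigma,\sigma^2)$ for some $\sigma>0$, so that also

$$P_{v_e,i}(t)=\sigma^2P_{x'_e,i}(t/\sigma)\ge0.$$

Summed over $e$, these polynomials give $\frac15(t-2^{-a_i})^2$. Hence each vanishes at $2^{-a_i}$ and, being non-negative of degree at most two, equals $v_{e,z}(t-2^{-a_i})^2$. As this holds for both counters, $v_e=v_{e,z}\,\gamma(a_1,a_2)$.

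If $v_{e,z}>0$, then $e$ is enabled. For $\mathsf{zero}_i$, equation (6) gives $2^{-a_i}=1$. For $\mathsf{dec}_i$, the first inequality in (8) gives $2\cdot2^{-a_i}\le1$.

Exactly one instruction $e$ from $\ell$ is enabled. For this $e$, the vector $x'_e=\frac15D_e^{-1}\gamma(a_1,a_2)$ encodes the next counter values. The vectors of all other instructions vanish, and $x'_\iota=0$. So $x'$ has the required property for the next configuration.

This completes the induction and shows that the run never visits the rejecting location. ∎
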